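# Optimal Networks of Discretely Firing Neurons on a Closed Manifold: Their Cost, and a Second Type of Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luttrell's objective function $D_1+D_2$, for $M$ neurons that produce $n$ independent firing events, is minimised without assuming that the neurons are alike. For uniform input on the plane, the hexagonal lattice is shown to be the best periodic network for every $n$. For a continuous positive input density on any smooth closed connected $d$-dimensional manifold, the leading term of the minimum as $M\to\infty$ is obtained uniformly in $n$, in closed form for curves and surfaces. When $M$ is large and $n$ exceeds a constant multiple of $M^{(d+2)/(d(d+1))}$, every optimal network contains of order $M^{d/(d+1)}$ neurons of a second type, which lie off the manifold and rarely fire. On the uniform 2-torus, as $M$ and $n/M$ tend to infinity, networks whose reference vectors have equal lengths lose a factor of at least $4/3$.

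## 1 Introduction

In [8] Luttrell introduced an objective function $D_1+D_2$ for a network that reconstructs its input by averaging the reference vectors of $n$ independent firing events. The solutions for a line and a 2-torus in [8], and their refinements in [7], assume that the neurons are symmetric copies of each other.

Does the objective function itself make the neurons alike? It will be shown that on a closed manifold it does not, once $M$ and $n$ are large enough.

The mechanism is as follows. Neurons placed on a $d$-dimensional manifold at spacing $h=M^{-1/d}$ reconstruct along chords, which miss the manifold by about $h^2$. This error is not reduced by averaging over firing events. An extra neuron at a distance $\ell$ from the manifold can cancel it over a region of radius $\ell$, by firing with probability $h^2/\ell$. This raises the variance by a fraction $\ell$, and uses up a fraction $\ell^{-d}/M$ of the neurons. The two costs balance at $\ell=M^{-1/(d+1)}$.

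The main task is to prove that no other strategy does better, and that every optimal network contains such neurons. This is done in every dimension, although the best arrangement of the remaining neurons is unknown for $d\ge3$.

The closest earlier results concern the extreme values of $n$. The case $n=1$ is vector quantisation, whose asymptotic cost is given by Zador's theorem [3], and on manifolds by Gruber [5]. The limit $n\to\infty$ is the dual quantisation of Pagès and Wilbertz [10], whose asymptotic formula degenerates when the input lies on a lower-dimensional manifold. For fixed reference vectors the same objective function is studied as locality regularised reconstruction [9].

In section 2 the firing probabilities are eliminated, and the value of a single neuron is estimated. In section 3 this theory is applied to periodic networks, to closed manifolds, and to the 2-torus of [8].

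## 2 Theory

Section 2.1 fixes the notation, section 2.2 separates out the part of the objective function that is intrinsic to the manifold, and section 2.3 shows how this part depends on the number of neurons.

### 2.1 Objective Function

The input $x$ lies on a smooth, compact, connected manifold $\mathcal M\subset\mathbb R^N$ without boundary, of dimension $d\ge1$. Its probability density function (PDF) $\Pr(x)$ is continuous and positive, and averages over $x$ are written $\langle\cdot\rangle$.

A network consists of $M$ arbitrary reference vectors $w_y\in\mathbb R^N$ (the $\mathbf x'(y)$ of [8]) and arbitrary firing probabilities $p_y=\Pr(y|x)$. Write $\Pr(y)=\langle p_y\rangle$, $\lambda=n-1$ and $t=\lambda/n$. For independent firing events, the objective function of [8] is

$$
E\equiv\frac n2(D_1+D_2)=\langle F\rangle,\qquad F=\sum_yp_y\|x-w_y\|^2+\lambda\|b\|^2,\qquad b=x-\sum_yp_yw_y. \tag{1}
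$$

Its infimum over all networks is $E_{\min}$. Define

$$
h=M^{-1/d},\qquad \ell=M^{-1/(d+1)},\qquad \omega_0=\min(\lambda h^2,\ell).
$$

Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\mathcal M$ and the PDF, and never on $n$. Throughout, $M$ exceeds a constant of this kind.

Two standard facts will be used. A ball of radius $r$ has probability $O(r^d)$, and probability $\asymp r^d$ if it is centred on $\mathcal M$ and $r\le\operatorname{diam}\mathcal M$. For $a,v\in\mathcal M$, the component of $v-a$ normal to $\mathcal M$ at $a$ is $O(\|v-a\|^2)$.

### 2.2 Intrinsic Objective Function

For any point $v$, put $u=v-x$. Expanding the squares gives

$$
F=\sum_yp_y\|v-w_y\|^2-\frac{\|u\|^2}{t}+\lambda\|\xi\|^2,\qquad \xi=b-\frac u\lambda . \tag{2}
$$

When $n=1$, only $v=x$ is allowed and the last two terms are omitted.

For a finite non-empty $A\subset\mathcal M$, let $\Delta_A(v)$ be the Euclidean distance from $v$ to $A$, and let $r(A)=\max_{\mathcal M}\Delta_A$ be the covering radius. Define

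$$
g_A(x)=\max_{v\in\mathcal M}\left(\Delta_A(v)^2-\frac{\|v-x\|^2}{t}\right),\qquad I(M)=\min_{|A|\le M}\langle g_A\rangle . \tag{3}
$$

To interpret this, take $A$ as the set of reference vectors, and let $v$ be a maximiser. Consider the tangential gradients at $v$ of $\|v-a\|^2-\|v-x\|^2/t$, for the points $a\in A$ nearest to $v$. Some convex combination of these vanishes, since otherwise there would be a direction of ascent. Use its coefficients as the firing probabilities. The same combination of the full gradients is $2\xi$, so $\xi$ is normal to $\mathcal M$ at $v$. Also $x$ is within $r(A)$ of $v$, because $g_A\ge0$. Hence

$$
F=g_A+\lambda\|\xi\|^2,\qquad \|\xi\|\lesssim r(A)^2 . \tag{4}
$$

Thus $g_A$ is the cost that remains when the normal error $\xi$ is not charged. It has the following properties.

**(a)** Every maximiser satisfies $\|v-x\|^2/t\le\Delta_A(v)^2\le r(A)^2$, and

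$$
\Delta_A(x)^2\le g_A(x)\le 2\,r(A)\,\Delta_A(x).
$$

The lower bound comes from $v=x$. The upper bound comes from factorising $\Delta_A(v)^2-\|v-x\|^2$ and using the triangle inequality.

**(b)** Enlarging $A$ cannot increase $g_A$. If $A$ and $A'$ have covering radius at most $r$, and agree within $2r$ of $x$, then $g_A(x)=g_{A'}(x)$ by (a).

**(c)** Let $r(A)\le r$, and obtain $A'$ by deleting $k$ points, each within $s\le r$ of a retained point. Then $\Delta_{A'}^2\le\Delta_A^2+3rs$. By (b), $g$ changes only within $4r$ of a deleted point, so

$$
\langle g_{A'}\rangle\le\langle g_A\rangle+Cksr^{d+1}.
$$

### 2.3 The Price of a Neuron

Two statements will now be proved. First, there is a price $\mu\asymp h^{d+2}=h^2/M$ such that every $A$ satisfies

$$
\langle g_A\rangle\ge I(M)+\mu(M-|A|)-Ch^3 . \tag{5}
$$

Second, for each $0\le k\le cM$ there is an $A$ with

$$
|A|\le M-k,\qquad r(A)\le Ch,\qquad \langle g_A\rangle\le I(M)+Ch^3+Ckh^{d+2}. \tag{6}
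$$

The first step is an insertion and deletion argument, of the kind used for $n=1$ in [5]. For $\mu=s^{d+2}>0$, let $A$ minimise $L(A)=\langle g_A\rangle+\mu|A|$, and put $r=r(A)$. Insert a point $z$ with $\Delta_A(z)=r$. By (a), within $r/8$ of $z$ this lowers $g$ from at least $49r^2/64$ to at most $r^2/4$. Minimality gives $r^{d+2}\lesssim\mu$, so $r\lesssim s$. Minimality and (c) then show that the points of $A$ are $cs$-separated. Therefore

$$
s^{-d}\lesssim|A|\lesssim\max(1,s^{-d}).
$$

The prices that admit a minimiser with $|A|\le M$ form a non-empty closed subset of $(0,\infty)$, as do those that admit one with $|A|\ge M$. These two sets cover $(0,\infty)$, so they intersect. Fix a $\mu$ that has minimisers $A_\pm$ with $|A_-|\le M\le|A_+|$. Then $s\asymp h$. Write $\Lambda=L(A_\pm)$ and $r=\max r(A_\pm)\asymp h$.

The two minimisers are now spliced together. Let $\varphi$ be the geodesic distance from a fixed point, and put

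$$
A_\tau=\big(A_+\cap\{\varphi\le\tau+2r\}\big)\cup\big(A_-\cap\{\varphi\ge\tau-2r\}\big).
$$

Define $A'_\tau$ by interchanging $A_+$ and $A_-$. Both sets have covering radius at most $r$, because short geodesics are at most twice as long as their chords.

Outside the shell $|\varphi-\tau|\le6r$, property (b) gives $g_{A_\tau}+g_{A'_\tau}=g_{A_+}+g_{A_-}$, and inside it each term is at most $r^2$. In geodesic polar coordinates, a shell of width $O(h)$ is seen to have volume $O(h)$, so it contains $O(Mh)$ points of $A_\pm$. Hence $L(A_\tau)+L(A'_\tau)\le2\Lambda+Ch^3$. Since $L(A'_\tau)\ge\Lambda$, it follows that $L(A_\tau)\le\Lambda+Ch^3$.

As $\tau$ increases in steps of $h$, the count $|A_\tau|$ passes from $|A_-|$ to $|A_+|$ in steps of size $O(Mh)$. Some $\tau$ therefore gives

$$
|A_\tau|=M+O(Mh),\qquad \langle g_{A_\tau}\rangle\le\Lambda-\mu M+Ch^3 .
$$

Each point of $A_\tau$ has another within $3r$, as is seen by considering a point of $\mathcal M$ at distance $2r$ from it. Also $A_\tau$ contains a $10r$-separated subset of size $\gtrsim M$. Delete $k+O(Mh)$ members of this subset. By (c), this gives (6) with $\Lambda-\mu M$ in place of $I(M)$. The case $k=0$ and the definition of $\Lambda$ give

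$$
\Lambda-\mu M\le I(M)\le\Lambda-\mu M+Ch^3,
$$

from which (5) and (6) both follow.

## 3 Examples

In section 3.1 periodic networks in flat space are analysed, and the planar case is solved. In section 3.2 a general closed manifold is treated, and in section 3.3 the results are specialised to the 2-torus.

### 3.1 Periodic Networks

Replace $\mathcal M$ by $\mathbb R^d$ with uniform input. Let the reference vectors form a periodic set $A$, meaning a finite union of translates of a lattice, with one point per unit volume. There are no normal directions, so (2) and (4) show that $g_A$ is exactly the minimum of $F$ over the firing probabilities. Write $\Phi(t)=\langle g_A\rangle$ for $0\le t\le1$, and define

$$
Q_d(n)=\inf_A\Phi(1-1/n).
$$

This lies between positive constants that depend only on $d$, because $\Delta_A^2\le g_A\le r(A)^2$.

**Result 1.** *For every periodic $A$, the function $\Phi$ is an increasing polynomial of degree at most $d$ on $[0,1]$, with $\Phi'(0)=\Phi(0)$. In the plane the hexagonal lattice is an optimal periodic network for every $n$, it is the only one when $n\ge2$, and*

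$$
Q_2(n)=\frac{9n^2-3n-1}{18\sqrt3\,n^2}. \tag{7}
$$

For $0<t<1$ the function maximised in (3) is strictly concave, because $\Delta_A(v)^2-\|v\|^2$ is a minimum of affine functions. Its maximiser is therefore characterised by $\xi=0$, which reads

$$
x=tz+(1-t)v,
$$

where $z$ is in the convex hull of the points of $A$ nearest to $v$. Each $x$ has exactly one such representation.

If $v$ is in the relative interior of a Voronoi face $\sigma^*$ of dimension $d-k$, then $z$ ranges over the dual Delaunay cell $\sigma$, which has dimension $k$ and is orthogonal to $\sigma^*$. The cells $t\sigma+(1-t)\sigma^*$ form Edelsbrunner's mixed complex [1]. On such a cell the Jacobian of $(z,v)\mapsto x$ is $t^k(1-t)^{d-k}$, and $g_A=\Delta_A(v)^2-t\|v-z\|^2$.

Let $G_k$ and $H_k$ be the integrals of $\Delta_A(v)^2$ and $\|v-z\|^2$ over $\sigma\times\sigma^*$, summed over the $k$-dimensional $\sigma$ in one period and divided by its volume. They do not depend on $t$. Because the maximiser is unique, $\partial g_A/\partial t=\|v-x\|^2/t^2=\|v-z\|^2$, which is bounded. Therefore

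$$
\Phi(t)=\sum_{k=0}^dt^k(1-t)^{d-k}(G_k-tH_k),\qquad \Phi'(t)=\sum_{k=0}^dt^k(1-t)^{d-k}H_k . \tag{8}
$$

These extend to $t=0$ and $t=1$ by continuity. Let $H=\sum_k(-1)^{d-k}H_k$. The coefficient of $t^d$ in $\Phi'$ is $-(d+1)H$ according to the first formula, and $H$ according to the second. Hence $H=0$, and $\Phi$ has degree at most $d$. When $k=0$, $z$ is the point of $A$ nearest to $v$, so $H_0=G_0$, which gives $\Phi'(0)=\Phi(0)$.

#### 3.1.1 Solved Example

For $d=1$ it follows that $\Phi(t)=(1+t)\Phi(0)$. Equal spacing minimises $\Phi(0)$, so $Q_1(n)=(2n-1)/(12n)$. The stationary solution on the line found in [8] is thus optimal among all periodic networks.

For $d=2$ it follows that

$$
\Phi(t)=(1-t)(1+2t)\,\Phi(0)+t^2\,\Phi(1). \tag{9}
$$

Both coefficients are non-negative, so it is enough to minimise the two end values.

Fejes Tóth's moment theorem [2], applied to large squares, states that for non-decreasing $\psi$ the average of $\psi(\Delta_A)$ is at least the average of $\psi(\|x\|)$ over a centred regular hexagon of unit area. Hence $\Phi(0)\ge5/(18\sqrt3)$.

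The bound on $\Phi(1)$ is also classical (compare [4]). Triangulate the Delaunay cells periodically. By (8), $\Phi(1)$ is the average of $\sum_{i<j}p_ip_j\|a_i-a_j\|^2$, where the $p_i$ are barycentric coordinates in the triangle with vertices $a_i$. A triangle of area $S$ contributes

$$
\frac S{12}\sum_{i<j}\|a_i-a_j\|^2\ge\frac{S^2}{\sqrt3},
$$

by Weitzenböck's inequality. There are two triangles per point, so their mean area is $1/2$, and $\Phi(1)\ge1/(2\sqrt3)$. Equality holds only if the triangles are equilateral and congruent.

The hexagonal lattice attains both bounds. Substitution into (9) gives $(5+5t-t^2)/(18\sqrt3)$, which is (7).

### 3.2 Networks on a Closed Manifold

Return to the assumptions of section 2.1, and define

$$
\Gamma=\left(\int_{\mathcal M}dx\,\Pr(x)^{d/(d+2)}\right)^{(d+2)/d},\qquad n_*=\frac{\ell}{h^2}=M^{(d+2)/(d(d+1))}.
$$

**Result 2.** *For all large $M$ and all $n$,*

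$$
c\,\omega_0-Ch\le\frac{E_{\min}-I(M)}{h^2}\le C\omega_0+Ch . \tag{10}
$$

*As $M\to\infty$, uniformly in $n$,*

$$
E_{\min}=\big(Q_d(n)\,\Gamma+o(1)\big)M^{-2/d}. \tag{11}
$$

Thus, apart from the $O(h)$ terms, the relative cost of curvature grows in proportion to $n$ until $n\asymp n_*$, and then saturates at order $\ell$.

Let $\delta_y$ be the distance from $w_y$ to $\mathcal M$. A network will be called *optimised* if $E\le E_{\min}+h^3$, which includes every exact minimiser.

**Result 3.** *There is a constant $R$ such that, for large $M$, every optimised network has the following properties.*

1. *At most $CM(h+\omega_0)$ neurons have $\delta_y>Rh$. This number is always $O(M^{d/(d+1)})$, and is $o(M^{d/(d+1)})$ if $n=o(n_*)$.*
2. *If $n\ge Cn_*$, then at least $cM^{d/(d+1)}$ neurons satisfy*

$$
\delta_y\asymp M^{-1/(d+1)},\qquad \Pr(y)\asymp M^{-1-2/(d(d+1))}.
$$

These results are derived in the following five sections.

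#### 3.2.1 Upper Bound

Equation (6) with $k=0$, together with (4), gives $E_{\min}\le I(M)+Ch^3+C\lambda h^4$. This settles the upper bound when $\lambda h^2\le\ell$.

Otherwise, choose $O(\ell^{-d})$ points $\zeta\in\mathcal M$ with covering radius at most $\ell$. Around each, place $2N$ extra neurons, displaced by $\pm2\sqrt N\ell$ along the coordinate axes. Their convex hull contains the ball of radius $2\ell$ about $\zeta$. This uses $k=O(M\ell)$ neurons, and the others are placed according to (6).

Given $x$, take the $v$, $\xi$ and firing probabilities that lead to (4). If $\xi\ne0$, multiply these probabilities by $1-\alpha$, where

$$
\alpha=\frac{\|\xi\|}{\ell+\|\xi\|}\lesssim\frac{h^2}{\ell}.
$$

Share the remaining probability $\alpha$ among the extra neurons around the nearest $\zeta$, so that their weighted mean is $x+\ell\xi/\|\xi\|$. The new $b$ is $(1-\alpha)u/\lambda$, so (2) gives

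$$
F\le g_A+C\alpha\ell^2+\alpha^2\|u\|^2/\lambda\le g_A+Ch^2\ell .
$$

Since $kh^{d+2}\lesssim h^2\ell$, the upper bound in (10) follows.

#### 3.2.2 Counting the Irregular Neurons

Now consider an arbitrary network. Let $R\ge1$ and $\epsilon\le1$ be constants, to be fixed below. Call a neuron *near* if $\delta_y\le Rh$, and *far* otherwise.

For a near neuron, let $a_y$ be the point of $\mathcal M$ closest to $w_y$. Since $w_y-a_y$ is normal to $\mathcal M$,

$$
\|v-w_y\|^2\ge(1-C\delta_y)\|v-a_y\|^2\qquad(v\in\mathcal M). \tag{12}
$$

A near neuron is *crowded* if $\|a_y-a_{y'}\|\le\epsilon h$ for another near neuron $y'$. Let $N_f$ and $N_c$ be the numbers of far and crowded neurons.

Let $A_0$ be the set of the $a_y$. Let $Z\subset\mathcal M$ be a maximal set of points that are at least $Rh$ from each other and from $A_0$, and put $A=A_0\cup Z$. Then $r(A)\le Rh$. For every neuron and every $v\in\mathcal M$,

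$$
\|v-w_y\|^2\ge\min(\Delta_{A_0}(v),Rh)^2-C_1h^3\ge\Delta_A(v)^2-C_1h^3, \tag{13}
$$

where $C_1$ depends on $R$. Define the excess cost

$$
e(x)=F(x)-g_A(x)+(C_1+1)h^3 .
$$

Call $y$ *remote* from $x$ if $\|x-w_y\|\ge4Rh$. Let $v$ be a maximiser in (3), so that $\|u\|\le Rh$. A remote neuron satisfies

$$
\|v-w_y\|^2\ge\tfrac9{16}\|x-w_y\|^2\ge\Delta_A(v)^2+\tfrac12\|x-w_y\|^2 .
$$

Equations (2) and (13) therefore give

$$
e\ge\frac12\sum_{y\ \mathrm{remote}}p_y\|x-w_y\|^2+\lambda\|\xi\|^2+h^3 . \tag{14}
$$

Within $Rh/8$ of a point of $Z$, equation (13) gives $F\ge(7Rh/8)^2-C_1h^3$, and (a) gives $g_A\le R^2h^2/4$. Thus $e\ge R^2h^2/2$ on these disjoint balls. It follows that $\langle e\rangle\ge c(Rh)^{d+2}|Z|$, with $c$ independent of $R$. Fix $R$ so that $\langle e\rangle\ge4\mu|Z|$.

One can delete $k\ge N_c/2$ crowded neurons so that each deleted $a_y$ is within $\epsilon h$ of a retained one. To do this, two-colour a spanning forest of the graph of crowded pairs, and delete the larger colour class. Fix $\epsilon$ so that, by (c), this raises $\langle g_A\rangle$ by at most $\mu k/2$. At most $M-N_f-k+|Z|$ points remain, so (5) gives

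$$
\langle g_A\rangle\ge I(M)-Ch^3+\mu\left(N_f+N_c/4-|Z|\right).
$$

Add $\langle e\rangle$ to both sides. For a suitable constant $C_2$, the quantity $X=(E-I(M))/h^2+C_2h$ then satisfies

$$
h^2X\ge\tfrac12\langle e\rangle+\mu\left(N_f+N_c/4+|Z|\right).
$$

In particular,

$$
X\ge0,\qquad\langle e\rangle\lesssim h^2X,\qquad N_f+N_c+|Z|\lesssim MX . \tag{15}
$$

#### 3.2.3 Lower Bound

Curvature enters through the following function. Let $x_0$ be a point of $\mathcal M$ furthest from the origin, and let $\Pi$ be the nearest-point projection onto $\mathcal M$. Choose a smooth, compactly supported $f$ on $\mathbb R^N$ that equals $\|z\|^2-\|\Pi z\|^2$ in a neighbourhood of $\mathcal M$.

This $f$ vanishes on $\mathcal M$. Because $\|\Pi z\|^2$ is maximal at $x_0$, the Hessian of $f$ there is at least twice the identity. It is therefore at least the identity on a ball about $x_0$. Let $U$ be the part of $\mathcal M$ in the concentric ball of half the radius.

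Put $\kappa_y=f(w_y)$, so that $|\kappa_y|\lesssim\min(1,\delta_y)$. Taylor's theorem gives

$$
\beta(x)\equiv\nabla f(x)\cdot b=\sum_yp_y(q_y-\kappa_y),\qquad |q_y|\lesssim\|x-w_y\|^2, \tag{16}
$$

where $q_y\ge\frac12\|x-w_y\|^2$ whenever $x$ and $w_y$ are both within $O(h)$ of $U$. Also $\nabla f(x)\cdot u=O(h^2)$, because $f(x)=f(v)=0$. For $n\ge2$, equation (14) therefore gives

$$
\lambda\beta^2\lesssim\lambda\|\xi\|^2+h^4\lesssim e . \tag{17}
$$

At a neuron the sum $\sum p_yq_y$ can be small, whereas between neurons it cannot. The aim is to show that the $\kappa_y$ cannot cheaply compensate for this variation.

Let $\omega$ satisfy $h\le\omega\le\min(\lambda h^2,h^{1/3})$, which forces $n\ge2$. Let $P$ be any set of far neurons; it will be needed only in section 3.2.4. The constants below do not depend on $\omega$ or $P$. Define

$$
e'=e+\omega\sum_{y\in P}p_y|\kappa_y|,\qquad X'=X+\frac{\omega}{h^2}\sum_{y\in P}\Pr(y)|\kappa_y|,
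$$

so that $\langle e'\rangle\lesssim h^2X'$.

Put $\gamma=\epsilon^2/256$. Give each $y\notin P$ a closed ball centred on $w_y$, of radius

$$
\rho_y=h\left(8R(1+\log m_y)+\sqrt{\omega m_y}\right),\qquad m_y=\max\left(1,\frac{|\kappa_y|}{\gamma h^2}\right).
$$

Let $Y$ be the set of neurons whose balls meet $U$ and are not strictly contained in another of these balls. It will first be shown that

$$
\sum_{y\in Y}\min(1,\omega m_y)\lesssim MX' . \tag{18}
$$

Far and crowded neurons are accounted for by (15). So let $y\in Y$ be near and uncrowded, and consider inputs with $\|x-a_y\|\le\epsilon h/2$. These regions are disjoint for different $y$. By (12), every other reference vector is at least $\epsilon h/4$ from $x$.

If $y'\notin P$ has $m_{y'}>4m_y$, then the definition of $Y$ gives $\|w_y-w_{y'}\|\ge\rho_{y'}-\rho_y$. Since $\|x-w_y\|\le2Rh$,

$$
\|x-w_{y'}\|\ge4Rh+\tfrac12h\sqrt{\omega m_{y'}} .
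$$

Thus $y'$ is remote, and $\|x-w_{y'}\|^2\ge\omega|\kappa_{y'}|$. By (14), these neurons and those in $P$ together contribute at most $2e'/\omega$ to $\sum p_{y'}|\kappa_{y'}|$. Every remaining neuron has $|\kappa_{y'}|\le4\gamma h^2m_y$. There are now two cases.

1. **$m_y=1$.** Restrict $x$ further by $\|x-a_y\|\ge\epsilon h/3$. All reference vectors, including $w_y$, are then at least $\epsilon h/4$ from $x$. The input and the non-remote reference vectors are within $O(h)$ of $U$, and the remote ones are controlled by (14). Hence $\sum p_{y'}q_{y'}\ge\epsilon^2h^2/32-Ce$, and (16) gives

$$
\beta\ge\epsilon^2h^2/64-Ce'/\omega .
$$

2. **$m_y>1$.** Restrict $x$ by $\|x-a_y\|\le\eta h$, for a small constant $\eta$. If $e'<\eta h^2$, then (a) gives $F\le3R\eta h^2$. For small enough $\eta$ this implies $1-p_y\le1/20$ and $|\sum p_{y'}q_{y'}|\le\gamma h^2/4$. Since $|\kappa_y|=\gamma h^2m_y$, equation (16) gives

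$$
|\beta|\ge\gamma h^2m_y/2-2e'/\omega .
$$

In both cases there is a region of probability $\gtrsim h^d$, at each point of which either $e'\gtrsim h^2$ or, by (17),

$$
h^2m_y\lesssim\sqrt{e'/\lambda}+e'/\omega .
$$

As $\omega\le\lambda h^2$, it follows that $e'\gtrsim h^2\min(1,\omega m_y)$ on this region. Summing over $y$ proves (18).

Every point of $U$ is within $Rh$ of $Z$, or within $2Rh$ of a near reference vector. In the latter case it lies in the ball of some $y\in Y$. Therefore

$$
1\lesssim\frac{|Z|}M+\sum_{y\in Y}\rho_y^d . \tag{19}
$$

The members of $Y$ fall into three classes.

- If $\omega m_y\le1$, then $\rho_y^d\lesssim h^dm_y$.
- If $\omega m_y>1$, then $\rho_y\lesssim h\log(1/h)+\sqrt{\omega\delta_y}$, because $m_y\lesssim\min(1,\delta_y)/h^2$. When the first term is the larger, $\rho_y^d\lesssim h^d/\omega$, because $\omega\le h^{1/3}$.
- The remaining neurons form a set $Y_2$, on which $\omega m_y>1$ and $\delta_y\le\rho_y\lesssim\sqrt{\omega\delta_y}$.

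By (15) and (18), $Z$ and the first two classes contribute $O(X'/\omega)$ to (19). So there is a constant $C_3$ such that

$$
1\le C_3\frac{X'}\omega+C_3\sum_{y\in Y_2}(\omega\delta_y)^{d/2},\qquad |Y_2|\le C_3MX',\qquad \delta_y\le C_3\omega\quad(y\in Y_2), \tag{20}
$$

and $Y_2$ is disjoint from $P$.

If $\omega_0\ge h$, take $\omega=\omega_0$ and $P$ empty, which is allowed because $\ell\le h^{1/2}$. Since $M\omega_0^{d+1}\le1$, equation (20) gives

$$
1\lesssim X/\omega_0+MX\omega_0^d\le2X/\omega_0 .
$$

This is the lower bound in (10). If $\omega_0<h$, that bound already follows from $X\ge0$.

#### 3.2.4 The Second Type of Neuron

For an optimised network, (10) gives $X\lesssim h+\omega_0$. Equation (15) then proves the first part of Result 3. In particular $X\le K\ell$ for a constant $K$, and $N_f\lesssim M\ell=\ell^{-d}$.

For the second part, fix $B=\max(1,2C_3(K+1))$, and suppose that $n-1\ge Bn_*$. The value $\omega=B\ell$ is then allowed. Let $P$ consist of the far neurons with

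$$
\delta_y\le C_3B\ell\qquad\text{and}\qquad\Pr(y)\le\theta h^2\ell^{d-1}.
$$

Then $X'-X\le C\theta B^2\ell$, which is at most $\ell$ for a small enough constant $\theta$. Hence $C_3X'/\omega\le1/2$, and (20) gives

$$
\sum_{y\in Y_2}(\ell\delta_y)^{d/2}\gtrsim1,\qquad |Y_2|\lesssim\ell^{-d},\qquad \delta_y\le C_3B\ell\quad(y\in Y_2).
$$

The neurons with $\delta_y\le s\ell$ contribute $O(s^{d/2})$ to this sum. For a small enough constant $s$, at least $c\ell^{-d}$ members of $Y_2$ must therefore have $s\ell<\delta_y\le C_3B\ell$.

For large $M$ these neurons are far. They are not in $P$, so each has $\Pr(y)>\theta h^2\ell^{d-1}$. They are also remote from every input, so (14) and (15) show that their probabilities satisfy $\ell^2\sum\Pr(y)\lesssim h^2\ell$. At least half of them thus have $\Pr(y)\lesssim h^2\ell^{d-1}$. Since $h^2\ell^{d-1}=M^{-1-2/(d(d+1))}$, Result 3 follows.

#### 3.2.5 The Leading Term

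By (10), it is enough to prove (11) for $I(M)$. This uses the usual localisation argument for Zador's theorem [3].

Fix a small $\eta>0$. Cover all but a volume $\eta$ of $\mathcal M$ by finitely many disjoint patches. Each patch is the image of a cube $\Omega_i\subset\mathbb R^d$ under a smooth map that changes distances by a factor within $1\pm\eta$, and on it the PDF is within a factor $1\pm\eta$ of a constant $P_i$.

Suppose that $A\subset\mathcal M$ and a periodic set $A^*\subset\mathbb R^d$ correspond on a patch, and that both have covering radius at most $Kh$. By (a), both terms in (3) are at most $K^2h^2$ at a maximiser. Transferring maximisers in each direction shows that $g_A$ and $g_{A^*}$ differ by at most $C\eta K^2h^2$, except in a boundary layer whose volume tends to zero. In that layer both are at most $K^2h^2$.

For the lower bound, take $A$ from (6) with $k=0$, and let it have $M_i$ points in patch $i$. Repeating their preimages periodically gives a set with covering radius $O(h)$. The definition of $Q_d(n)$ then gives

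$$
I(M)\ge Q_d(n)\sum_iP_i|\Omega_i|^{1+2/d}M_i^{-2/d}-(C\eta+o(1))h^2 .
$$

By Hölder's inequality the sum is at least $h^2\big(\sum_iP_i^{d/(d+2)}|\Omega_i|\big)^{(d+2)/d}$. Letting $\eta\to0$ gives the lower bound in (11), uniformly in $n$.

For the upper bound, choose a periodic set whose cost is within $\eta'$ of $Q_d(n)$. Put a scaled copy in each patch, with density proportional to $P_i^{d/(d+2)}$, using $(1-\eta'+o(1))M$ points altogether. Cover the rest of $\mathcal M$ to within $h$ by at most $(C\eta+o(1))M$ points. The covering radius is at most $Kh$, where $K$ depends on the periodic set but not on $\eta$. Now let $M\to\infty$, then $\eta\to0$, and then $\eta'\to0$.

This upper bound is uniform in $n$ because, for each $\eta'$, finitely many periodic sets serve for all $n$. Indeed, by Result 1 and the equivalence of norms on polynomials of degree at most $d$, every periodic set has $\max_{[0,1]}\Phi'\le C\Phi(1/2)$. Hence

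$$
\Phi(1-1/n)\le\Phi(1)\le(1+C/n)\,\Phi(1-1/n)\qquad(n\ge2),
$$

so one set that nearly minimises $\Phi(1)$ serves for all large $n$. This completes the derivation of Result 2.

### 3.3 The 2-Torus

Let the input be uniform on the product of two unit circles in $\mathbb R^4$, as in [8], so that $\Gamma=4\pi^2$.

**Result 4.** *As $M\to\infty$, uniformly in $n$,*

$$
\inf(D_1+D_2)=(1+o(1))\,\frac{4\pi^2(9n^2-3n-1)}{9\sqrt3\,n^3M}.
$$

*If also $n/M\to\infty$, then networks whose reference vectors all have the same length satisfy $\liminf E/E_{\min}\ge4/3$.*

The formula follows from (7) and (11). For the second statement, let $\|w_y\|^2=2+\kappa$ for all $y$, and put $V=\sum_yp_y\|x-w_y\|^2$. Since $\|x\|^2=2$, one has $2x\cdot b=V-\kappa$, and so

$$
F\ge V+\frac\lambda8(V-\kappa)^2 .
$$

It is enough to consider networks with $E=O(1/M)$. Then $\langle(V-\kappa)^2\rangle=o(M^{-2})$, so $E\ge\kappa-o(1/M)$. Also, outside a set of probability $o(1)$, every input is within squared distance $\kappa+o(1/M)$ of a reference vector. By (12), the same holds in angular distance for the projections of these vectors onto the torus.

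Apply the moment theorem of section 3.1.1 with $\psi$ a step function. It shows that discs which cover all but a vanishing fraction of the torus must asymptotically contain a regular hexagon of area $4\pi^2/M$. Therefore

$$
\kappa\ge(1-o(1))\,\frac2{3\sqrt3}\,\frac{4\pi^2}M .
$$

Since $Q_2(n)\to1/(2\sqrt3)$, the factor $4/3$ follows.

This loss applies to all three types of solution in [8], and to the symmetric joint and factorial encoders of [7]. By Result 3, once $n\ge CM^{2/3}$ an optimised network contains of order $M^{2/3}$ neurons at a distance of order $M^{-1/3}$ from the torus, each with firing probability of order $M^{-4/3}$.

## 4 Conclusions

The objective function $D_1+D_2$ has been minimised asymptotically on an arbitrary smooth closed connected manifold with a continuous positive input PDF, with no restriction on the network or on the number of firing events. Curvature does not affect the leading term, which on a surface is set by the hexagonal lattice for every $n$. When $M$ and $n/n_*$ are large, an optimal network contains a second population of rarely firing neurons, whose number, distance from the manifold and firing probability have been determined up to constant factors.

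These constant factors have not been found, nor has $Q_d(n)$ for $d\ge3$. The results do not cover small networks, which is where [7] finds factorial encoders to be favoured.
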